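\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}[2]{d_{\mathrm{KL}}(#1;\,#2)}
\newcommand{\Qbar}{\overline{Q}_{n,m}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\pro}{\textsc{PrO}}
\DeclareMathOperator{\var}{var}

\title{Short proofs for particle predictively oriented posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The predictively oriented posterior can be approximated by a Gibbs measure on $m$ particles, and McLatchie, Sharrock, Frazier and Knoblauch showed that the predictive cost of doing so is of order $1/m$.
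We prove their theorem by taking the logarithm of one random variable whose mean is at most one.
The same step gives their bound on the approximation error without functional derivatives, and their bound for the tempered logarithmic score with a second moment in place of a fourth.
The proofs are self-contained.
\end{abstract}

\section{Introduction}
A misspecified model may predict poorly at every single parameter value and still predict well when its parameter is averaged over a suitable distribution.
Predictively oriented (\pro) posteriors look for such a distribution by scoring the averaged prediction \citep{mclatchie2025}.
They have no explicit density, and so \citet{mclatchie2026}, henceforth MSFK, replace them by the one-particle marginal of an explicit Gibbs measure on $m$ copies of the parameter space.
This approximation is used, for instance, in Gaussian process regression \citep{lau2026}.

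The main theorem of MSFK, their Theorem~1, bounds the predictive error of the approximation for a general convex score.
Their Theorem~2 is its counterpart for the tempered logarithmic score, and their Lemma~2 bounds the distance to the exact \pro\ posterior.
The proofs pass through variational problems over probability measures.
Between them they also call on a fixed-point equation from the theory of mean-field Langevin dynamics \citep{hu2021} and on fourth-moment estimates for importance weights \citep{cherief2025}.
We know of no other proofs of the two theorems.
The closest relatives are the particle approximation bound of \citet{nitanda2024} for smooth losses, and the risk bound of \citet{javeed2026} for approximate minimisers of the logarithmic \pro\ objective.

We prove all three results by comparing a draw from the Gibbs measure with an independent draw from a product measure.
The unknown normalising constant cancels in this comparison, and Theorem~1 follows in one chain of inequalities.
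Theorem~2 also needs the bias of the logarithm of a sample mean.
We reduce this to a variance calculation, by using symmetry to move the logarithm onto a single particle.

Section~\ref{sec:pro} fixes notation, and Section~\ref{sec:compare} states the comparison.
Section~\ref{sec:theory} treats general scores and Section~\ref{sec:log} the logarithmic score.
Appendix~\ref{sec:proofs} contains all proofs, and Appendix~\ref{sec:earlier} sets them beside the original ones.
Assumptions~1--4 and Theorems~1--2 are numbered as in MSFK.

\section{The particle predictively oriented posterior}\label{sec:pro}
Let $x_1,\dots,x_n$ have common law $P_0$, let $\{P_\theta:\theta\in\Theta\}$ be a model with densities $p_\theta$, and let $\Pi$ be a prior.
For a scoring rule $S$ with values in $\mathbb{R}\cup\{\infty\}$, put
\[
S_n(P)=\frac1n\sum_{i=1}^n S(P,x_i),\qquad
\mathcal{S}(P,P_0)=\E_0 S_n(P),\qquad
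d_{\mathcal{S}}(P,P_0)=\mathcal{S}(P,P_0)-\mathcal{S}(P_0,P_0).
\]
Here $\E_0$ averages over the data, whereas $\E$ will average over particles with the data held fixed.
Writing $P_Q=\int P_\theta\,\mathrm{d}Q(\theta)$, the \pro\ posterior $Q_n$ with learning rate $\lambda_n>0$ minimises
\[
J(Q)=\lambda_n S_n(P_Q)+\kl{Q}{\Pi}.
\]

A configuration $\bv=(v_1,\dots,v_m)\in\Theta^m$ has predictive $\Pbar_\bv=m^{-1}\sum_j P_{v_j}$ and loss $L(\bv)=S_n(\Pbar_\bv)$.
The Gibbs measure of MSFK is
\begin{equation}\label{eq:gibbs}
\mathrm{d}Q_{n,m}=\frac{w}{Z}\,\mathrm{d}\Pi^{\otimes m},\qquad
w\propto e^{-m\lambda_n L},\qquad
Z=\int w\,\mathrm{d}\Pi^{\otimes m}\in(0,\infty).
\end{equation}
Throughout, $\bth\sim Q_{n,m}$ and $\bxi\sim Q^{\otimes m}$ are independent given the data, where $Q$ is a comparison distribution on $\Theta$.
Since $w$ is symmetric, the coordinates $\theta_j$ of $\bth$ share a law $\Qbar$, the \emph{particle \pro\ posterior}.
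It satisfies $\Qbar\ll\Pi$ and $P_{\Qbar}=\E\Pbar_\bth$.

\section{Comparing two draws}\label{sec:compare}
The mean of $1/w(\bth)$ is at most $1/Z$, and the importance weight of $\bxi$ has mean at most $Z$.
The product of the two therefore has mean at most one.
Inserting a test function and taking logarithms gives the following.

\begin{lemma}\label{lem:compare}
Suppose that $\kl{Q}{\Pi}<\infty$ and that $\log w(\bxi)$ is integrable.
If $h:\Theta^m\to[0,\infty]$ has finite integral $H=\int h\,\mathrm{d}\Pi^{\otimes m}$, then
\[
\E\log\frac{h(\bth)}{w(\bth)}\le m\,\kl{Q}{\Pi}-\E\log w(\bxi)+H-1.
\]
\end{lemma}

The lemma is classical in substance.
The first mean is the harmonic mean identity \citep{newton1994,gelfand1994}, and \citet{grosse2015} pair estimators of these two kinds to bracket a normalising constant.
The inequality is also a form of the change of measure behind PAC-Bayes bounds \citep{zhang2006,alquier2024}.
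Its use here is that each result of MSFK corresponds to one choice of $h$, with $h=1$ for the main theorem.

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Finite-particle bias}
We need only one structural property of the score.

\begin{assumption}\label{ass:convex}
The score is convex in its first argument: $S_n(\E P)\le\E S_n(P)$ for every random probability measure $P$ for which the right-hand side is defined.
\end{assumption}

This is the form in which MSFK apply convexity.
They also assume that $d_{\mathcal{S}}$ is jointly convex, which will not be needed.
Their \emph{finite-particle bias} is the Jensen gap
\[
\beta_{n,m}(Q)=\E L(\bxi)-S_n(P_Q)\ge0,
\]
which we call finite when both of its terms are.
Below, $\lesssim$ denotes inequality up to a constant factor.

\begin{assumption}\label{ass:bias}
For each $Q$ there is $M_n(Q)>0$ with $\beta_{n,m}(Q)\lesssim M_n(Q)/m$.
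\end{assumption}

The first consequence of Lemma~\ref{lem:compare} is Lemma~2 of MSFK.

\begin{proposition}\label{prop:kl}
Under Assumption~\ref{ass:convex}, any minimiser $Q_n$ of $J$ with $J(Q_n)<\infty$ satisfies
\[
\kl{\Qbar}{Q_n}\le\lambda_n\beta_{n,m}(Q_n).
\]
If Assumption~\ref{ass:bias} holds at $Q_n$, then for fixed data $\kl{\Qbar}{Q_n}\lesssim\lambda_n/m$.
\end{proposition}

MSFK assume a unique minimiser, which forces $J(Q_n)<\infty$.
Their proof also uses a first variation of the score and the resulting fixed-point equation for $Q_n$, as does the analysis of \citet{nitanda2024}.
We use minimality along one line segment instead.
Neither theorem below depends on this proposition.

\subsection{Asymptotic properties}
The remaining two hypotheses of MSFK control sampling error and supply a comparison distribution.

\begin{assumption}\label{ass:uniform}
The deviation $\Delta_n=\sup_{Q\ll\Pi}|S_n(P_Q)-\mathcal{S}(P_Q,P_0)|$ satisfies $\E_0\Delta_n\lesssim r_n$ for some $r_n\downarrow0$.
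\end{assumption}

\begin{assumption}\label{ass:star}
Some minimiser $Q^\star$ of $Q\mapsto d_{\mathcal{S}}(P_Q,P_0)$ has $\kl{Q^\star}{\Pi}<\infty$ and $\E_0M_n(Q^\star)<\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:convex}, for all $n$, $m$ and $\lambda_n$, and every non-random $Q$ for which the terms on the right are finite,
\begin{equation}\label{eq:oracle}
\E_0\,d_{\mathcal{S}}(P_{\Qbar},P_0)\le d_{\mathcal{S}}(P_Q,P_0)+\frac{\kl{Q}{\Pi}}{\lambda_n}+\E_0\Delta_n+\E_0\beta_{n,m}(Q).
\end{equation}
In particular, under Assumptions~\ref{ass:convex}--\ref{ass:star}, with $\lambda_n\asymp n^{1/2}/\log n$ and $n$ large enough,
\begin{equation}\label{eq:rate}
\E_0\,d_{\mathcal{S}}(P_{\Qbar},P_0)-d_{\mathcal{S}}(P_{Q^\star},P_0)\lesssim\max\left\{\frac{\log n}{n^{1/2}},\,r_n\right\}+\frac1m.
\end{equation}
\end{theorem}

Display \eqref{eq:rate} is the main theorem of MSFK, with constant one on the term $d_{\mathcal{S}}(P_{Q^\star},P_0)$.
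We take that term to be finite, as their bound is otherwise trivial.

\section{The logarithmic score}\label{sec:log}
\subsection{The logarithm of a sample mean}
Now let $S(P,x)=-\log p(x)$.
For an observation $x$, the weights $W_j=p_{\xi_j}(x)/p_Q(x)$ are independent and identically distributed with mean one.
The contribution of $x$ to the bias is $-\E\log\Wbar$, where $\Wbar=m^{-1}\sum_jW_j$.
Write $\log^-u=\max(0,-\log u)$.

\begin{lemma}\label{lem:log}
Let $W_1,\dots,W_m$ be independent copies of a variable $W\ge0$ with $\E W=1$. Then
\[
-\E\log\Wbar\le\frac{\E(W^2)}{m}\left(\frac12+\E\log^-W\right).
\]
\end{lemma}

The proof starts from a scalar inequality found in the work of \citet{li1999} and \citet{libarron1999}.
They obtain the rate $1/m$ for greedily built mixtures whose components have uniformly bounded log density ratios.
For independent components, symmetry replaces their induction, and a mean replaces their uniform bound.

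\subsection{Tempered approximations}
Suppose that the observations are independent and that $\alpha=m\lambda_n/n$ lies in $(0,1)$.
Error is measured by the R\'enyi divergence $d_\alpha(P;\,P_0)=(\alpha-1)^{-1}\log\int p^\alpha p_0^{1-\alpha}$.
With $W=p_{\xi_1}(x_1)/p_Q(x_1)$, define
\[
C(Q)=\E_0\left\{\E(W^2)\left(\tfrac12+\E\log^-W\right)\right\},\qquad
M(Q)=\E_0\left\{(\E W^4)^{1/2}(\E|\log W|^4)^{1/4}+1\right\}.
\]

\begin{theorem}\label{thm:log}
For $\alpha\in(0,1)$ and every non-random $Q$ for which the terms on the right are finite,
\[
\E_0\,d_\alpha(P_{\Qbar};\,P_0)\le\frac{\alpha}{1-\alpha}\left\{\kl{P_0}{P_Q}+\frac{C(Q)}{m}\right\}+\frac{m\,\kl{Q}{\Pi}}{n(1-\alpha)}.
\]
Moreover, $C(Q)\le\frac32M(Q)$ whenever $M(Q)$ is finite.
\end{theorem}

Assumption~B.1 of MSFK asks for a minimiser $Q^\star$ of $\kl{P_0}{P_Q}$ with $\kl{Q^\star}{\Pi}$ and $M(Q^\star)$ finite.
Their Theorem~2 is therefore the case $Q=Q^\star$, now with an explicit constant.

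The condition $C(Q^\star)<\infty$ is strictly weaker than $M(Q^\star)<\infty$.
Take $P_\theta=\mathcal{N}(\theta,1)$ and $P_0=\mathcal{N}(0,2)$, so that $Q^\star=\mathcal{N}(0,1)$.
At $x_1=x$, Gaussian integration gives $\E W^2\propto e^{x^2/6}$ and $(\E W^4)^{1/2}\propto e^{3x^2/10}$, while the logarithmic factors are of order $1+x^2$.
Since $p_0(x)\propto e^{-x^2/4}$, we have $C(Q^\star)<\infty=M(Q^\star)$.

\section{Discussion}
The three bounds come from Lemma~\ref{lem:compare} with three test functions: the constant one, the product of the marginal densities, and the tempered likelihood ratio divided by its mean.
None of the arguments uses a topology on $\Theta$, so they apply unchanged to priors on function spaces.
As in MSFK, Assumption~\ref{ass:uniform} is a hypothesis of Theorem~\ref{thm:main} and has to be checked for each score and model.

\appendix
\section{Proofs of main results}\label{sec:proofs}
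The first two subsections are the entire proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Let $q=\mathrm{d}Q/\mathrm{d}\Pi$ and
\[
U=\frac{h(\bth)}{w(\bth)}\cdot\frac{w(\bxi)}{q(\xi_1)\cdots q(\xi_m)}.
\]
The denominators are almost surely positive, and each cancels against the density of its own draw.
The two factors thus have means at most $H/Z$ and $Z$.
They are independent, so $\E\log U\le\E U-1\le H-1$.
The logarithm of the second factor is integrable with mean $\E\log w(\bxi)-m\,\kl{Q}{\Pi}$, and subtracting this gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By the definition of $\Delta_n$, then convexity, then Lemma~\ref{lem:compare} with $h=1$ and $w=e^{-m\lambda_nL}$,
\[
\mathcal{S}(P_{\Qbar},P_0)-\Delta_n\;\le\;S_n(P_{\Qbar})\;\le\;\E L(\bth)\;\le\;\E L(\bxi)+\frac{\kl{Q}{\Pi}}{\lambda_n}.
\]
Substitute $\E L(\bxi)=S_n(P_Q)+\beta_{n,m}(Q)$, apply $\E_0$ and subtract $\mathcal{S}(P_0,P_0)$ to get \eqref{eq:oracle}.
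At $Q=Q^\star$, Assumptions~\ref{ass:bias}--\ref{ass:star} bound its last three terms by multiples of $n^{-1/2}\log n$, $r_n$ and $1/m$.
The last multiple is free of $n$, because $\E_0\beta_{n,m}(Q^\star)$ is.
This is \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kl}}
\begin{proof}
We may assume that $\beta=\beta_{n,m}(Q_n)$ is finite.
Write $R=\Qbar$ and $\rho=\mathrm{d}R/\mathrm{d}\Pi$.
Apply Lemma~\ref{lem:compare} with $Q=Q_n$, $w=e^{-m\lambda_nL}$ and $h(\bv)=\prod_j\rho(v_j)$, for which $H=1$.
Since $\E\log h(\bth)=m\,\kl{R}{\Pi}$ and $\E L(\bth)\ge S_n(P_R)>-\infty$, we obtain
\[
J(R)\le J(Q_n)+\lambda_n\beta<\infty.
\]

The rest adapts the argument for information projections of \citet{csiszar1975} and \citet{topsoe1979}.
For $0<t<1$, let $R_t=(1-t)Q_n+tR$ and $\rho_t=\mathrm{d}R_t/\mathrm{d}\Pi$.
Integrating $\log\rho_t$ against the two components of $R_t$ gives
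\[
\kl{R_t}{\Pi}=(1-t)\{\kl{Q_n}{\Pi}-\kl{Q_n}{R_t}\}+t\{\kl{R}{\Pi}-\kl{R}{R_t}\},
\]
where the subtracted terms are finite because $Q_n\le R_t/(1-t)$ and $R\le R_t/t$.
Minimality of $Q_n$, convexity of $S_n$ and $\kl{Q_n}{R_t}\ge0$ now give
\[
J(Q_n)\le J(R_t)\le(1-t)J(Q_n)+tJ(R)-t\,\kl{R}{R_t}.
\]
Hence $\kl{R}{R_t}\le\lambda_n\beta$.
Let $t\downarrow0$ and apply Fatou's lemma to the non-negative functions $\rho\log(\rho/\rho_t)-\rho+\rho_t$, whose $\Pi$-integrals are $\kl{R}{R_t}$.
This proves the first claim, and Assumption~\ref{ass:bias} then gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:log}}
\begin{proof}
We may assume that the bound is finite.
The convex function $g(u)=\frac12+\log^-u$ satisfies
\[
-\log u\le1-u+(1-u)^2g(u)\qquad(u>0).
\]
For $u\ge1$ this is Taylor's theorem.
For $u=1-t<1$ it reads $\sum_{k\ge3}t^k/k\le\sum_{k\ge3}t^k/(k-2)$.
Put $u=\Wbar$, and use $\E\Wbar=1$, the inequality $g(\Wbar)\le m^{-1}\sum_jg(W_j)$ and symmetry:
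\[
-\E\log\Wbar\le\E\{(1-\Wbar)^2g(W_1)\}
=\frac{\E\{(1-W)^2g(W)\}+(m-1)\var(W)\,\E g(W)}{m^2}.
\]
The equality follows by conditioning on $W_1$.
Since $(1-W)^2\log^-W\le\log^-W$, the first term of the numerator is at most $\frac12\var(W)+\E\log^-W$.
Both $\var(W)$ and $1$ are at most $\E(W^2)$, so the numerator is at most $m\,\E(W^2)\,\E g(W)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
As $\kl{P_0}{P_Q}<\infty$, the law $P_0$ has a density $p_0$, and $0<p_Q(x_i)<\infty$ almost surely.
Let $\bar p_\bv$ be the density of $\Pbar_\bv$, and scale the weight in \eqref{eq:gibbs} as $w(\bv)=\prod_i\{\bar p_\bv(x_i)/p_0(x_i)\}^\alpha$.
For fixed $\bv$, independence of the observations gives
\[
\E_0w(\bv)=e^{-D(\bv)},\qquad D(\bv)=n(1-\alpha)\,d_\alpha(\Pbar_\bv;\,P_0)\in[0,\infty],
\]
the usual starting point for tempered posteriors \citep{zhang2006,bhattacharya2019,alquier2020}.
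Take $h=e^Dw$, with $\infty\cdot0=0$.
Then $\E_0h(\bv)$ is one if $D(\bv)<\infty$ and zero otherwise, so $\E_0H\le1$ by Tonelli's theorem.
Writing $\bar p_\bxi=p_Q\Wbar$ at each observation, Lemma~\ref{lem:log} gives
\[
-\E_0\E\log w(\bxi)\le n\alpha\{\kl{P_0}{P_Q}+C(Q)/m\}.
\]
Since also $\E_0\E w(\bxi)\le1$, for almost all data $\log w(\bxi)$ is integrable and $0<Z\le H<\infty$.
Lemma~\ref{lem:compare}, averaged over the data, yields
\[
\E_0\E D(\bth)\le m\,\kl{Q}{\Pi}+n\alpha\{\kl{P_0}{P_Q}+C(Q)/m\}.
\]
Jensen's inequality for the concave maps $u^\alpha$ and $\log u$ shows that $n(1-\alpha)\,d_\alpha(P_{\Qbar};\,P_0)\le\E D(\bth)$, which proves the bound.

For the last claim, put $A=(\E W^4)^{1/2}(\E|\log W|^4)^{1/4}$.
Monotonicity of moments gives $\E(W^2)\,\E\log^-W\le A$.
From $W-1\le W\log W$ and the Cauchy--Schwarz inequality, $\E(W^2)\le1+\E(W^2\log W)\le1+A$.
Thus $C(Q)\le\frac32\E_0(A+1)=\frac32M(Q)$.
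\end{proof}

\section{Comparison with the original proofs}\label{sec:earlier}
\paragraph{Theorem~\ref{thm:main}.}
MSFK quote the characterisation of $Q_{n,m}$ as the minimiser of a variational problem on $\Theta^m$.
Their Lemma~A.2 transfers this problem to $\Theta$ by decomposing the joint relative entropy over its marginals, and by using convexity and additivity of relative entropy.
The mean of $U$ replaces these steps, and the relative entropies of $Q_{n,m}$ and $\Qbar$ never appear.
Convexity of the score and the deviation $\Delta_n$ are used exactly as in their proof.

\paragraph{Theorem~\ref{thm:log}.}
MSFK split the prior according to whether the R\'enyi divergence is finite, renormalise it, apply the Donsker--Varadhan formula, and then invoke the variational characterisation.
The choice $h=e^Dw$ replaces these steps.
Their bias estimate, Lemma~B.2, imports Lemmas~5 and~6(ii) of \citet{cherief2025} to show that $\log\Wbar$ is of order $m^{-1/2}$ in $L^2$, which in turn rests on the Marcinkiewicz--Zygmund inequality.
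In Lemma~\ref{lem:log} the whole factor $1/m$ comes from $(1-\Wbar)^2$, so no such estimate is needed.

\paragraph{Proposition~\ref{prop:kl}.}
The outline is that of MSFK and \citet{nitanda2024}: bound $J(\Qbar)-J(Q_n)$, then show that this gap dominates $\kl{\Qbar}{Q_n}$.
For the second step MSFK use a Bregman decomposition (Lemma~A.1) and the fixed-point equation (Lemma~D.1), which relies on \citet{hu2021} and on regularity of the prior and score.
The segment $R_t$ makes both unnecessary.

\end{document}
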